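# Attainability of Nash Equilibria in Finite-Horizon Multiagent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Verification asks whether a given strategy profile is a Nash equilibrium with a prescribed set of winners. Realizability asks whether such an equilibrium exists. We study a third problem, *attainability*: can the agents get from the given profile to such an equilibrium by finitely many profitable unilateral deviations? The setting is that of iterated Boolean games with pure strategies, perfect observation, and finite-horizon goals. The initial profile is given by Moore machines, and a deviating agent may replace its whole strategy. We prove that attainability is decidable, although the space of profiles is infinite. For every sufficiently large fixed number of agents, it is EXPSPACE-complete when the goals are deterministic finite automata (DFAs), 2EXPSPACE-complete when they are nondeterministic (NFAs), and 3EXPSPACE-complete when they are alternating (AFAs). If the number of agents is part of the input and bounded-channel goals and machines are allowed, the DFA case becomes 2EXPSPACE-complete and the other two are unchanged.

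## 1 Introduction

In an iterated Boolean game (Gutierrez, Harrenstein, and Wooldridge 2015), agents choose actions simultaneously for infinitely many rounds, each in pursuit of a temporal goal. A finite-horizon goal is one that is fulfilled by a finite prefix of the play (Gutierrez, Perelli, and Wooldridge 2021). For such goals, Rajasekaran and Vardi (2021; 2022) study *$W$-NEs*, the pure Nash equilibria whose set of winners is exactly $W$. They determine the complexity of verifying a $W$-NE and of deciding whether one exists, for goals given by DFAs, NFAs, and AFAs.

Part of their motivation is that equilibria are the resting points of agents who keep adjusting their behavior. Neither decision problem addresses that adjustment. Suppose that verification rejects a profile because a losing agent has a winning deviation. The agent adopts it, which may give another agent a reason to deviate, and so on. The designer would like to know whether this process can end in a $W$-NE. We call this the *attainability* problem. It has the same input as verification, and it lies logically between the two earlier problems: a verified equilibrium is attainable, and an attainable equilibrium exists.

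Computationally, it is harder than both. Every entry in the following table is a completeness result.

| Goals | Verification | Realizability | Attainability, fixed $k\ge k_0$ | Attainability, $k$ in the input |
|---|---|---|---|---|
| DFA | PSPACE | PSPACE | **EXPSPACE** | **2EXPSPACE** |
| NFA | PSPACE | EXPTIME | **2EXPSPACE** | **2EXPSPACE** |
| AFA | PSPACE | 2EXPTIME | **3EXPSPACE** | **3EXPSPACE** |

Here $k$ is the number of agents and $k_0$ is an absolute constant. The verification and realizability columns, in which $k$ is part of the input, are due to Rajasekaran and Vardi. The last column, like their lower bound for verification, allows bounded-channel goals and machines.

Sequences of profitable deviations are the improvement paths of Monderer and Shapley (1996). For several classes of succinct finite games, reachability questions about these paths are PSPACE-complete (Mirrokni and Skopalik 2009). There, an algorithm can store the current profile. In finite turn-based games on trees, some equilibrium is reachable from every profile (Kukushkin 2002), and Le Roux and Pauly (2016) obtain transfinite convergence in certain infinite turn-based games. Brihaye et al. (2019) give structural criteria for the termination of one-step and positional dynamics on graphs. We know of no earlier decision procedure for reachability along improvement paths in concurrent games with unrestricted history-dependent strategies.

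The difficulty is that a deviating agent can also rewrite its strategy on histories that are not being played, and these changes may matter many deviations later. Our algorithm does not store strategies. It records only who deviates and what kind of outcome results, and our central theorem is that the possible records form a regular language. For the lower bounds, we use the unplayed parts of the strategies as the tape of a Turing machine.

## 2 Background

### 2.1 Iterated Boolean Games

We use the model of Rajasekaran and Vardi (2022). An *iterated Boolean game* (iBG) has a set $\Omega$ of $k$ agents. Agent $i$ has a finite alphabet $\Sigma_i$ of actions and a goal $A^i$, which is a DFA, NFA, or AFA over $\Sigma=\prod_i\Sigma_i$. Agent $i$ *wins* on a trace in $\Sigma^\omega$ if $A^i$ accepts a finite prefix of it, and *loses* otherwise.

A *strategy* for agent $i$ is a function $\sigma_i:\Sigma^*\to\Sigma_i$. A *profile* consists of one strategy per agent, so it is a function $\sigma:\Sigma^*\to\Sigma$. Its *primary trace* is the trace obtained by always playing according to $\sigma$, and $W_\sigma$ is the set of winners on that trace. For two letters, or two profiles, $\mathrm{diff}(\cdot,\cdot)$ denotes the set of agents whose components differ.

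Each $\Sigma_i$ is listed explicitly. Automata and Moore machines are given by transition tables, whose entries are positive Boolean formulas in the case of AFAs. A *bounded-channel* automaton or machine reads the actions of a bounded number of agents, and its table is indexed by those actions only. Thus $|\Sigma|$ is at most exponential in the input size, and it is polynomial when $k$ is fixed.

### 2.2 Improvement Paths

**Definition 2.1 (Improvement Path).** Write $\sigma\to_j\sigma'$ if $\mathrm{diff}(\sigma,\sigma')\subseteq\{j\}$ and $j\in W_{\sigma'}\setminus W_\sigma$. In this case we say that $j$ *moves*. An *improvement path* is a sequence $\sigma^0\to_{j_1}\cdots\to_{j_m}\sigma^m$ with $m\ge0$. A profile $\sigma$ is a *$W$-NE* if $W_\sigma=W$ and no agent can move from $\sigma$.

Since agents either win or lose, every move is a best response.

**Definition 2.2 (Attainability).** The input is an iBG, a set $W\subseteq\Omega$, and a profile $\pi$ given by one Moore machine per agent. The question is whether some improvement path leads from $\pi$ to a $W$-NE.

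For example, let two agents play bits, and let an agent win if it plays 1 strictly before the other does. From the profile that always plays 0, one agent can move to playing 1 in round $n$. The other can then move to round $n-1$, and so on. Even this game has infinitely many reachable outcomes and arbitrarily long paths without repetition.

Requiring all strategies on the path to be finite-state would not change the problem. For fixed $j_1,\dots,j_m$, the tuple $(\sigma^0,\dots,\sigma^m)$ is a labeling of the tree $\Sigma^*$, and the requirements on it are expressible in monadic second-order logic. If such a property holds for some labeling, then it holds for a finite-state labeling (Rabin 1972).

## 3 Schedules

In this section we set incentives aside and ask which sequences of outcomes can be produced by changing strategies in a prescribed order.

### 3.1 Feasibility

A *colored automaton* is a complete deterministic finite automaton over $\Sigma$, with transition function $\delta$, in which every strongly connected component $K$ has a color $\mathrm{col}(K)$. A trace read from a state $q$ eventually stays in one component. The color of that component is the *color of the trace from $q$*.

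**Definition 3.1 (Schedule).** A *schedule* is a word
$$x=M_0\,\lambda_1\,M_1\cdots\lambda_n\,M_n\qquad(n\ge0),$$
where the *entries* $\lambda_l$ are colors and the *gaps* $M_l$ are subsets of $\Omega$. It is *feasible from $q$* if there are profiles $\sigma^1,\dots,\sigma^n$ such that the primary trace of each $\sigma^l$ has color $\lambda_l$ from $q$, and $\mathrm{diff}(\sigma^l,\sigma^{l+1})\subseteq M_l$ for $1\le l<n$.

The two end gaps have no effect on feasibility. To *delete* an entry is to replace $M\lambda M'$ by the single gap $M\cup M'$. Deleting entries preserves feasibility, and so does taking a factor that begins and ends with a gap.

A *lettering* of $x$ is a sequence $\alpha_1,\dots,\alpha_n\in\Sigma$ with $\mathrm{diff}(\alpha_l,\alpha_{l+1})\subseteq M_l$ for $1\le l<n$. Given a lettering, $x|\beta$ denotes the result of deleting all entries whose letter is not $\beta$.

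**Lemma 1.** *A schedule $x$ is feasible from $q$ iff it has a lettering such that $x|\beta$ is feasible from $\delta(q,\beta)$ for every $\beta\in\Sigma$.*

*Proof.* $(\rightarrow)$ Put $\alpha_l=\sigma^l(\varepsilon)$. The profiles $g\mapsto\sigma^l(\beta g)$, for those $l$ with $\alpha_l=\beta$, witness the feasibility of $x|\beta$.

$(\leftarrow)$ For each $\beta$, choose witnesses $\tau^l_\beta$ for $x|\beta$, indexed by the positions with $\alpha_l=\beta$. We extend this family to all positions. It is constant before its first index and after its last, and constant throughout if it has no index. Between consecutive indices $l<l'$, define $\tau^r_\beta$ by using $\tau^{l'}_\beta$ for the agents in $M_l\cup\dots\cup M_{r-1}$ and $\tau^l_\beta$ for the others. Then $\mathrm{diff}(\tau^r_\beta,\tau^{r+1}_\beta)\subseteq M_r$ for all $r$. The profiles defined by $\sigma^l(\varepsilon)=\alpha_l$ and $\sigma^l(\beta g)=\tau^l_\beta(g)$ witness the feasibility of $x$. ∎

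Constant letterings show that a schedule feasible from a successor of $q$ is feasible from $q$. Hence all states of a component $K$ have the same set $\mathrm{Feas}(K)$ of feasible schedules. A similar freedom to stretch runs inside a component is used by Bojańczyk, Segoufin, and Toruńczyk (2013) for systems with finitely many registers. In our setting, the number of traces that interact through an unchanged strategy is unbounded.

### 3.2 Rewriting Inside a Component

Fix a component $K$. A letter $\alpha$ is *inner* at $q\in K$ if $\delta(q,\alpha)\in K$, and is an *exit* letter otherwise. Assume for now that $K$ contains a cycle, so that each of its states has an inner letter.

**Definition 3.2 (Block).** A *block* consists of a schedule $u=M_0\lambda_1\cdots\lambda_nM_n$ with $n\ge 0$, a state $q\in K$, inner letters $\alpha_0,\alpha_{n+1}$ at $q$, and exit letters $\alpha_1,\dots,\alpha_n$ at $q$, such that

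1. $\mathrm{diff}(\alpha_l,\alpha_{l+1})\subseteq M_l$ for $0\le l\le n$, and
2. $u|\beta$ is feasible from $\delta(q,\beta)$ for every exit letter $\beta$.

If $\alpha_0=\alpha_{n+1}$, the block gives the *loop rule* $u\Rightarrow M_0\cup\dots\cup M_n$. Otherwise it gives the *cut rule* $u\Rightarrow\Omega$.

A rule rewrites a schedule by replacing a factor $u$ with a single gap. Intuitively, a loop rule sends a group of traces out of $K$ while all other traces stay together. A cut rule also sends the earlier and the later traces into different subtrees, after which they no longer constrain each other.

Call a schedule *plain* if all its entries equal $\mathrm{col}(K)$.

**Lemma 2.** *A schedule $x$ with both end gaps equal to $\Omega$ belongs to $\mathrm{Feas}(K)$ iff it can be rewritten into a plain schedule.*

*Proof.* $(\leftarrow)$ A plain schedule is feasible: use throughout a single profile whose trace stays in $K$. Now suppose that one rule rewrites $x$ into a feasible $x'$. Give the entries of the block their exit letters, give all earlier entries the letter $\alpha_0$, and give all later entries the letter $\alpha_{n+1}$.

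For an exit letter $\beta$, the schedules $x|\beta$ and $u|\beta$ agree up to end gaps. For a loop rule, $x|\alpha_0=x'$. For a cut rule, $x|\alpha_0$ and $x|\alpha_{n+1}$ are factors of $x'$, up to end gaps. Other letters receive no entries. Since inner letters lead to states of $K$, Lemma 1 shows that $x$ is feasible.

$(\rightarrow)$ We use induction on the number of entries. Suppose that $x$ is feasible and not plain, and fix witnesses $\sigma^l$. At least one of their traces leaves $K$. There is therefore a longest common prefix $g$ of all the traces along which the automaton stays in $K$. Let $q$ be the state reached. The letters $\sigma^l(g)$ form a lettering for which every $x|\beta$ is feasible from $\delta(q,\beta)$. By the maximality of $g$, one of two cases holds.

- Some entry has an exit letter. Take a maximal interval of such entries, together with its surrounding gaps. The letters of the two neighboring entries make it a block. If a neighbor is missing, the gap on that side is $\Omega$ and any inner letter can be used.
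- All letters are inner, and two consecutive ones differ. The gap between them is a block with a cut rule.

Apply the rule of this block. If it is a loop rule, it deletes at least one entry, and the induction hypothesis applies to the result.

If it is a cut rule, the result has the form $x_1\Omega x_2$. Both $x_1\Omega$ and $\Omega x_2$ are feasible, have end gaps $\Omega$, and have fewer entries than $x$. Each can therefore be rewritten into a plain schedule. Every rule whose left side contains the gap $\Omega$ has right side $\Omega$. The shared gap thus survives the first rewriting, and the two can be performed in succession. ∎

### 3.3 Regularity

Read backwards, the rules form a context-free grammar with infinitely many productions. We now show that its self-embedding is inessential, in the spirit of Chomsky (1959).

Let $\mathrm{Red}(M)$ be the set of schedules that rewrite to the single gap $M$. In any rule $u\Rightarrow M$, all gaps of $u$ are subsets of $M$. Consider the nonempty words $v$ in which every gap is a proper subset of $M$. Among these words, define
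$$P_M=\{v: v\Rightarrow M\},\qquad L_M=\{v: vM\Rightarrow M\},$$
$$R_M=\{v: Mv\Rightarrow M\},\qquad B_M=\{v: MvM\Rightarrow M\},$$
where each $\Rightarrow$ denotes a single rule with exactly the displayed left side. Put
$$U_M=L_M^*\,(P_M\cup\{M\})\,R_M^*,\qquad H_M=U_M(B_MU_M)^*.$$

**Lemma 3.** *$\mathrm{Red}(M)$ is obtained from $H_M$ by substituting $\mathrm{Red}(M')$ for every gap $M'\subsetneq M$.*

*Proof.* Consider a rule $u_1Mu_2\Rightarrow M$ in which the displayed $M$ is not an end gap. All letters of its block agree outside $M$. Hence $u_1M$ is a block with $\alpha_0$ at both ends, and $Mu_2$ is a block with $\alpha_{n+1}$ at both ends. Both give loop rules with right side $M$, so the original rule is a composition of two shorter ones. By induction, we need only the rules in which the right side does not occur as an interior gap of the left side. Apart from $M\Rightarrow M$, these have the four forms above.

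The words obtained from $M$ by repeatedly expanding $M$ with these four forms are exactly those of $H_M$. Indeed, $H_M$ contains $M$ and is closed under each expansion. Conversely, any word of $H_M$ is obtained by first deriving a word of $M(B_MM)^*$ and then expanding each $M$ separately.

Finally, expanding a gap $M'\subsetneq M$ never produces the gap $M$. These expansions can therefore be postponed to the end, where they give the stated substitution. ∎

**Theorem 1.** *In a colored automaton with $N$ states and $k$ agents, the schedules feasible from any given state form a regular language. It is accepted by an NFA with $\varepsilon$-moves whose states have $b=(2k|\Sigma|)^{O(N)}$ bits. Given the colored automaton, the initial states, final states, and transitions of this NFA can be recognized in space polynomial in $b$.*

*Proof.* We proceed upwards through the acyclic graph of components. Suppose that the components strictly below $K$ have NFAs with $b'$-bit states, where $b'\ge k+\log N+\log|\Sigma|$.

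For $q\in K$, an NFA can guess a lettering by exit letters and check the feasibility of every $x|\beta$. It stores the last letter guessed. For each exit letter $\beta$, it also stores a state of the NFA for $\delta(q,\beta)$ and the union of the gaps read since the last entry lettered $\beta$. At the next such entry, it passes this union and the entry to that NFA. At the end it passes the remaining union. This takes $O(|\Sigma|b')$ bits. If $K$ has no cycle, all letters are exit letters, and this NFA accepts $\mathrm{Feas}(K)$ by Lemma 1.

Suppose that $K$ has a cycle. By also guessing $q$ and the two inner letters, and recording the union of all gaps, the NFA recognizes the left sides of the rules with a given right side $M$. The usual constructions then give NFAs for $P_M,L_M,R_M,B_M$, and $H_M$ with $O(|\Sigma|b')$ bits per state.

By Lemma 3, an NFA for $\mathrm{Red}(M)$ can run the NFA for $H_M$ and call the NFA for $\mathrm{Red}(M')$ in place of each transition on $M'\subsetneq M$. At most $k+1$ calls are active at once. By Lemma 2, an NFA for $\mathrm{Feas}(K)$ treats the end gaps of its input as $\Omega$, guesses a plain schedule, and calls the NFA for $\mathrm{Red}(M)$ at each gap $M$ of that schedule. Its states have $O(k|\Sigma|b')$ bits.

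A chain of components has length at most $N$, which gives the bound on $b$. Transitions, initial states, and final states are tested by following the same recursion. It has depth $O(kN)$ and stores $O(b)$ bits per level. ∎

## 4 Upper Bounds

To apply Theorem 1, we must express that a path starts at $\pi$ and ends in a $W$-NE. The second condition concerns infinitely many traces. We handle it by adding a *referee*, an agent that never moves and whose strategy announces the final profile.

Determinize the goals and make their accepting states absorbing. Let $P$ be the state set of the product of these DFAs with all the machines of $\pi$. Write $p_0$ for its initial state and $p\cdot\alpha$ for its transitions. Each $p\in P$ determines a set $V(p)$ of agents whose goals have accepted, and a letter $\gamma(p)$ output by $\pi$. We try in turn each set $Y\subseteq\Omega$ as the set of agents that move at least once.

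**Safety Game for the Final Profile.** The following game combines the safety games of Rajasekaran and Vardi (2021; 2022) with a record of deviators, as in the suspect game of Bouyer et al. (2015). Its positions are pairs $(p,Z)$ with $Z\subseteq\Omega$, and it starts at $(p_0,\emptyset)$. The referee proposes $e\in\Sigma$ with $\mathrm{diff}(e,\gamma(p))\subseteq Y$. The opponent chooses any $\alpha\in\Sigma$, and play continues from
$$(p\cdot\alpha,\ Z\cup\mathrm{diff}(\alpha,e)).$$
The referee must avoid the positions at which $Z\subseteq\{j\}$ for some $j\in V(p)\setminus W$.

As functions of the opponent's letters, the referee's strategies are exactly the profiles $\tau$ with $\mathrm{diff}(\tau,\pi)\subseteq Y$. The condition $Z\subseteq\{j\}$ says that everyone except $j$ has followed $\tau$. Thus $\tau$ wins the safety game iff no $j\notin W$ has a winning strategy against the other components of $\tau$. Such a $\tau$ is a $W$-NE iff $W_\tau=W$.

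If the initial position is losing, we discard $Y$. At a winning position, call a proposal *safe* if it is permitted and all resulting positions are winning.

**The Colored Automaton.** Add the referee as an agent with alphabet $\Sigma$. The states of the colored automaton are the triples $(p,X,Z)$ with $X\subseteq\Omega$ and $(p,Z)$ winning. The initial state is $(p_0,\emptyset,\emptyset)$. On a letter $(\alpha,e)$, let $e'=e$ if $e$ is safe, and let $e'$ be the first safe proposal in a fixed order otherwise. The next state is
$$\big(p\cdot\alpha,\ X\cup\mathrm{diff}(\alpha,\gamma(p)),\ Z\cup\mathrm{diff}(\alpha,e')\big).$$
The color of a state is $(V(p),X,Z)$. All three sets grow along transitions, so the color is constant on components. The color of a trace records who wins, who ever departs from $\pi$, and who ever departs from the referee's proposals.

Call a schedule *good* if it has entries $(V_l,X_l,Z_l)$ for $0\le l\le m$, separated by singleton gaps $\{j_1\},\dots,\{j_m\}$, such that

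1. $\{j_1,\dots,j_m\}=Y$ and $V_m=W$;
2. $j_l\in V_l\setminus V_{l-1}$ for $1\le l\le m$;
3. $X_l\subseteq\{j_1,\dots,j_l\}$ and $Z_l\subseteq\{j_{l+1},\dots,j_m\}$ for $0\le l\le m$.

**Lemma 4.** *There is an improvement path from $\pi$ to a $W$-NE with movers $j_1,\dots,j_m$ forming the set $Y$ iff $Y$ is not discarded and some good schedule with these movers is feasible from the initial state.*

*Proof.* $(\rightarrow)$ Let $\sigma^0,\dots,\sigma^m$ be the path. The profile $\sigma^m$ wins the safety game, so all its proposals are safe. Let the referee use $\sigma^m$ throughout, and let the other agents use $\sigma^l$, ignoring the referee. Conditions 1 and 2 hold by the definition of the path. Condition 3 holds because an agent follows $\pi$ until its first move and follows $\sigma^m$ from its last move on.

$(\leftarrow)$ Take witnesses for the schedule. They share one referee strategy, so the referee's past actions are a fixed function of the history in $\Sigma^*$. Substituting this function gives profiles $\sigma^0,\dots,\sigma^m$ of the original game. They satisfy $\mathrm{diff}(\sigma^{l-1},\sigma^l)\subseteq\{j_l\}$ and $W_{\sigma^l}=V_l$. The corrected proposals $e'$ define a profile $\tau$ that wins the safety game. Put
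$$\bar\sigma^l_i=\begin{cases}\pi_i&\text{if } i\notin\{j_1,\dots,j_l\},\\ \tau_i&\text{if } i\notin\{j_{l+1},\dots,j_m\},\\ \sigma^l_i&\text{otherwise.}\end{cases}$$
If the first two cases both apply, then $i\notin Y$ and $\pi_i=\tau_i$.

By condition 3, $\bar\sigma^l$ has the same primary trace as $\sigma^l$. For $i\ne j_l$, the same case applies at $l-1$ and at $l$, so $\bar\sigma^{l-1}_i=\bar\sigma^l_i$. By condition 2, we obtain an improvement path from $\bar\sigma^0=\pi$ to $\bar\sigma^m=\tau$. Since $W_\tau=V_m=W$, the profile $\tau$ is a $W$-NE. ∎

**Complexity.** Goodness can be checked while reading a schedule, using $O(k)$ bits. We guess a good schedule symbol by symbol, together with an accepting run of the NFA of Theorem 1. The colored automaton has $N\le4^k|P|$ states, so by Savitch's theorem deterministic space $(2k|\Sigma|)^{O(N)}$ suffices.

For DFA goals and fixed $k$, both $N$ and $|\Sigma|$ are polynomial. For arbitrary $k$, the number $N$ is at most exponential with DFA or NFA goals. With AFA goals it is at most doubly exponential, since an $n$-state AFA has an equivalent DFA with at most $2^{2^n}$ states (Chandra, Kozen, and Stockmeyer 1981).

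**Theorem 2.** *Attainability is in 2EXPSPACE for DFA or NFA goals and in 3EXPSPACE for AFA goals, also when bounded-channel goals and machines are allowed. For DFA goals and any fixed number of agents, it is in EXPSPACE.*

## 5 Lower Bounds

We first show that improvement paths can execute programs whose variables are strategies. We then write such a program for a space-bounded Turing machine.

### 5.1 Programs

A *program* has a set of *data agents*, whose alphabets contain 0 and 1. The action 0 is called *idle*. It also has a set of *tests*, each an automaton over the joint alphabet of the data agents. A profile of the data agents *passes* a test $T$ if $T$ accepts no prefix of its primary trace.

The control flow is a finite directed graph with a start vertex and a final vertex. Each edge carries one instruction:

- **havoc** $i$ replaces the strategy of data agent $i$ by an arbitrary strategy;
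- **test** $T$ changes nothing, and can be executed only if the current profile passes $T$.

A run begins at the start vertex with an arbitrary profile. It is *successful* if it reaches the final vertex.

We normalize the program as follows. We prepend a chain of havocs, one for each data agent. Runs may then start from the idle profile, and the start vertex has a single outgoing edge $e_0$. We subdivide self-loops, repeating their instruction. We remove the edges leaving the final vertex, and attach a two-edge cycle of havocs to every other sink.

We now build an iBG. Its agents are the data agents, a *tester* $r_T$ for each test, and three agents $\mathsf{sw}$, $\mathsf{vtx}$, and $\mathsf{edg}$. The testers and $\mathsf{sw}$ play bits. Agent $\mathsf{vtx}$ plays 0 or a vertex, and $\mathsf{edg}$ plays 0 or an edge. Control agents that impose an order on moves are also used by Mirrokni and Skopalik (2009).

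Nobody wins on a trace unless, in its first letter, at most one tester plays 1 and all agents other than $\mathsf{sw}$ and the testers play 0. The remaining first letters select a mode.

| Action of $\mathsf{sw}$ | Tester playing 1 | Losers |
|---|---|---|
| 1 | none | *control mode*, defined below |
| 0 | none | *data mode*, defined below |
| 0 | $r_T$ | only $\mathsf{sw}$ |
| 1 | $r_T$ | only $r_T$ |

In data mode only testers can lose. Tester $r_T$ loses iff, on the rest of the trace, all non-data agents are idle and $T$ accepts no prefix of the data agents' actions.

In control mode the second letter, called the *record*, determines the winners. The *owner* of an edge is $i$ if its instruction is havoc $i$, and $r_T$ if it is test $T$. A record is *legal* if $\mathsf{edg}$ plays an edge $e$, $\mathsf{vtx}$ plays an endpoint of $e$, the owner of $e$ plays a bit (the *flag*), and all others play 0. If the record is illegal, nobody wins. Otherwise exactly one agent loses.

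| Phase | Endpoint | Flag | Loser |
|---|---|---|---|
| 1 | source | 0 | $i$ for havoc $i$; $\mathsf{sw}$ for a test |
| 2 | source | 1 | $\mathsf{vtx}$ |
| 3 | target | 1 | the owner of $e$ |
| 4 | target | 0 | $\mathsf{edg}$ |

Let $W=\Omega\setminus\{\mathsf{edg}\}$. The profile $\pi$ selects control mode, then plays the phase 1 record of $e_0$, and is idle on all other histories.

When the numbers of data agents and tests are fixed, the construction takes polynomial time. The goal of $r_T$ is an automaton of the same type as $T$, and all other goals are DFAs.

**Lemma 5.** *The program has a successful run iff a $W$-NE is attainable from $\pi$. Moreover, an improvement path to a $W$-NE yields a successful run that is no longer than the path.*

*Proof.* Every profile of the game, whatever its mode, specifies a record: its output after the letter that selects control mode. It also specifies a *data profile*, namely the behavior of the data agents after the letter that selects data mode, on histories in which everyone else is idle.

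A profile has winning set $W$ iff it is in control mode and phase 4. From such a profile, $\mathsf{edg}$ can move iff the current vertex has an outgoing edge. So the $W$-NEs are exactly the profiles in control mode and phase 4 at the final vertex.

$(\rightarrow)$ We follow the run, keeping the non-data agents idle after the letter that selects data mode. At an edge havoc $i$, agent $i$ changes its data strategy and raises the flag. At an edge test $T$, the agents $\mathsf{sw},r_T,\mathsf{sw},r_T$ flip their first actions in this order, and $r_T$ raises the flag in its second move. Its first move is an improvement because the data profile passes $T$.

In both cases we reach phase 2. Then $\mathsf{vtx}$ moves to the target, the owner lowers the flag, and $\mathsf{edg}$ selects the next edge, if the run has one. Each mover loses before its move and wins after it.

$(\leftarrow)$ An improvement path from $\pi$ never visits a profile in which nobody wins. We prove an invariant for its visits to control mode, where $e$ is the edge in the record. In phase 1, some run reaches the source of $e$ with the current data profile. In phases 2–4, some run whose last edge is $e$ ends with the current data profile.

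Suppose first that the loser is not $\mathsf{sw}$. It cannot win by changing its first action, so the next profile is also in control mode. By the second table, it can win only by advancing the phase by one or, in phase 4, by selecting an edge that leaves the current vertex. The data profile can change only when the mover is the data agent that owns the current havoc edge. This preserves the invariant.

Suppose now that the loser is $\mathsf{sw}$, so that $e$ carries a test $T$. Then $\mathsf{sw}$ can win only by selecting data mode. Until control mode is next visited, only $\mathsf{sw}$ and testers can move. The data profile, the recorded edge, and the recorded vertex therefore stay fixed, and the path returns in phase 1 or 2. In phase 1 there is nothing to prove. In phase 2, agent $r_T$ must have moved. Just before its first move in this excursion, it was losing and its first action was 0. The mode was therefore data mode, and the data profile passes $T$.

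This proves the invariant, and each step of the argument adds at most one edge to the run. At a $W$-NE the invariant gives a successful run. ∎

### 5.2 Traces and Tests

Fix a deterministic Turing machine whose instantaneous descriptions (IDs) are words over an alphabet $\Gamma$. Let $h\ge1$ be a parameter and put $D=2^{2^h}-1$. We will store IDs of length $2^D$. The data agents are:

- a *writer* and a *selector* $z$;
- two agents $a_{\mathsf X},b_{\mathsf X}$ for each of three stacks $\mathsf X\in\{\mathsf S,\mathsf I,\mathsf B\}$ (small, index, and big);
- *register* agents $c,d$;
- *memory* agents $m_0,m_1,\mu_0,\mu_1$.

The intended traces consist of the following rounds. In each, the writer plays a symbol naming the type of the round, and agents not mentioned are idle.

- $\mathrm{sel}(\beta)$: agent $z$ plays the bit $\beta$.
- $\mathsf X(a)$, $\mathsf X(b)$, $\mathsf X(\bot)$: the pair $(a_{\mathsf X},b_{\mathsf X})$ plays $(1,0)$, $(0,1)$, or $(0,0)$, respectively.
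- $\mathrm{mem}_{\mathsf S}$: agents $m_0,m_1$ play bits.
- $\mathrm{mem}_{\mathsf B}$: agents $\mu_0,\mu_1$ play symbols of $\Gamma$.
- $\mathrm{reg}$: agents $c,d$ play numbers in $\{0,\dots,h\}$, which we also denote by $c,d$.

The arguments in parentheses are not part of the type. There are also rounds in which the writer alone acts and spells out numbers, in the indexed style of Stockmeyer (1974). For $0\le n\le D$, the word $[n]$ is the concatenation of the *items* $\#\,\mathrm{bin}(r)\,n_r$ for $r=0,\dots,2^h-1$. Here $\mathrm{bin}(r)$ is an $h$-bit *index* and $n_r$ is bit $r$ of $n$.

For $u\in\{a,b\}^{\le h}$, put $\langle u\rangle_{\mathsf X}=\mathsf X(u_1)\cdots\mathsf X(u_{|u|})\,\mathsf X(\bot)$. A trace is *small* if it has the form
$$\mathrm{sel}(0)\ \langle u\rangle_{\mathsf S}\ \mathrm{mem}_{\mathsf S}\ \mathrm{reg}\ \mathrm{idle}^\omega.$$
It is *big* if, for some $w\in\{a,b\}^n$ with $n\le D$, it has the form
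$$\mathrm{sel}(1)\ [0]\,\mathsf B(w_1)\,[1]\cdots\mathsf B(w_n)\,[n]\,\mathsf B(\bot)\ \mathrm{mem}_{\mathsf B}\ \langle u\rangle_{\mathsf I}\ \mathrm{reg}\ \mathrm{idle}^\omega.$$
Small and big traces are *well formed*, and $u,w$ are the *contents* of the corresponding stacks. We read words in $\{a,b\}^h$ as indices, with $a=0$ and $b=1$.

Each test requires a well-formed trace together with one of the following conditions:

- the trace is small, or the trace is big;
- $c=d=0$, or $c=d+1$, or $c=d$, or $c=|u|$;
- a specified memory agent plays a specified symbol in its memory round;
- for a specified bit $\beta$: the trace is big, $|u|=h$, and bit $u$ of $|w|$ is $\beta$.

Each alternative is a separate test, and those in the last line are the *bit tests*. The number of tests depends only on $\Gamma$.

**Lemma 6.** *Each test can be implemented by any of the following, in time polynomial in the stated size:*

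1. *a DFA of size $2^{O(2^h)}$;*
2. *a union of DFAs of total size $2^{O(h)}$, and hence an NFA of that size;*
3. *an AFA of size $h^{O(1)}$.*

*Proof.* The automaton must accept some prefix exactly when the trace fails the test. For the first claim, a DFA follows the format while storing $n$, its position in $[n]$, and $u$. It accepts at the first violation.

For the other claims, we distinguish four kinds of error.

(E1) One of the following occurs:

- a round or item has the wrong form or is out of place, or $|u|>h$;
- a number does not begin at index $0^h$, or does not end at its first index $1^h$;
- the first number is nonzero;
- a number whose bits are all 1 is followed by $\mathsf B(a)$ or $\mathsf B(b)$;
- the condition of the test fails, disregarding the bit comparison in a bit test.

(E2) Adjacent items of a number have indices that are not consecutive.

(E3) Two items with the same index in adjacent numbers violate the increment rule. By this rule, the bit flips iff all earlier items of the first number have bit 1.

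(E4) In a bit test, an item of the last number has index $u$ and a bit different from $\beta$.

Without errors (E1)–(E3), the numbers are $0,1,2,\dots$ and cannot pass $D$, so the trace reaches its register round and is well formed. Hence a trace fails the test iff one of the four errors occurs. Each error is visible on a finite prefix, and (E1) is detected by a DFA of size $h^{O(1)}$.

For the second claim, a DFA detects (E2) by storing the previous index. For (E3) and (E4), use one DFA for each of the $2^h$ indices.

For the third claim, an NFA of size $h^{O(1)}$ detects (E2) by guessing the position of a wrong bit. For (E3) and (E4), we use the end of the prefix as a marker (cf. Chandra, Kozen, and Stockmeyer 1981; Kupferman and Vardi 2001). The AFA guesses the first item involved. One branch checks that the prefix ends with an item of the next number, or with the last letter of $u$, respectively. This branch also checks every part of the error except the equality of the two $h$-bit strings. For each $j\le h$, a further universal branch remembers bit $j$ of the first index and checks the symbol at the corresponding distance from the end of the prefix. Each branch needs $O(h)$ states. ∎

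### 5.3 Simulating the Machine

Our program tests well-formedness at the start and after every havoc. The next lemma limits what a havoc can then do.

**Lemma 7.**

1. *Among profiles with a small trace, $u$ depends only on the strategies of $a_{\mathsf S},b_{\mathsf S}$. The bit played by $m_i$ depends only on $u$ and the strategy of $m_i$.*
2. *Among profiles with a big trace, $w$ depends only on the strategies of $a_{\mathsf B},b_{\mathsf B}$. The symbol played by $\mu_i$ depends only on $w$ and the strategy of $\mu_i$. The word $u$ depends only on the strategies of $a_{\mathsf B},b_{\mathsf B},\mu_0,\mu_1,a_{\mathsf I},b_{\mathsf I}$.*
3. *Suppose that the trace is well formed before and after a single havoc. A havoc of $c$ or $d$ changes only that agent's number. Let $y\in\{a,b\}$, and let $\mathsf X$ be a stack occurring in the trace. If a havoc of $y_{\mathsf X}$ changes its content from $v$ to $v'\neq v$, then $vy$ is a prefix of $v'$ or $v'y$ is a prefix of $v$.*

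*Proof.* A prefix of a well-formed trace determines the type of the next round and the writer's action in it. Two well-formed traces therefore first differ in the actions of agents mentioned in that round's description. If they are primary traces, every agent whose action differs there has different strategies in the two profiles. This gives the claims about $u$ and $w$ in parts 1 and 2. The claims about memory agents hold because the history before the memory round is determined by $u$ or $w$, respectively.

In part 3, the first difference involves the havocked agent alone. For $c$ or $d$, it lies in the register round, after which everyone is idle. For $y_{\mathsf X}$, one trace has $\mathsf X(y)$ at that point and the other has $\mathsf X(\bot)$. ∎

The strategy of $m_i$ thus defines an array of $2^h$ bits, indexed by $\{a,b\}^h$. The strategy of $\mu_i$ defines an array of $2^D$ symbols, indexed by $\{a,b\}^D$. An array changes only when its own agent is havocked.

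The intended runs use *honest* profiles. In these, the writer follows the format and every other agent is idle outside its own rounds. The selector and register agents play fixed values. The memory agents play according to their arrays, and play a fixed symbol when the stack is not full. If the intended content of $\mathsf X$ is $v$, then $y_{\mathsf X}$ plays 1 after the stack letters $v'$ iff $v'y$ is a prefix of $v$. Pushing or popping $y$ therefore changes the honest strategy of $y_{\mathsf X}$ only.

We build the program from six routines. Every run that completes a routine has the effect described. Conversely, when the operation is defined or the checked condition holds, the routine can be completed through honest profiles.

**Selection.** Havoc $z$, then test for a small or a big trace, as desired. By Lemma 7, this preserves the stack contents and the arrays. We leave selections implicit below.

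**Checking $|u|=\ell$, for a given $\ell\le h$.** Havoc $c$ and $d$, and test $c=d=0$. Repeat $\ell$ times the sequence: havoc $c$, test $c=d+1$, havoc $d$, test $c=d$. Finally test $c=|u|$. By Lemma 7(3), $u$ is unchanged and $c$ ends at $\ell$.

**Pushing and popping on $\mathsf S$ and $\mathsf I$.** The current length $\ell$ is kept in the control graph. To push $y$, havoc $y_{\mathsf X}$ and check that the length is $\ell+1$. To pop $y$, havoc $y_{\mathsf X}$ and check that it is $\ell-1$. By Lemma 7(3), exactly one $y$ is appended or removed. In particular, a pop of the wrong letter cannot be completed.

**Sweeping.** Consider any stack that supports push, pop, and checks for being empty or full. Starting from the empty stack, push $a$ until it is full. Then pop some number of $b$'s, and either check emptiness and stop, or pop $a$, push $b$, and repeat from the pushing of $a$'s. A completed sweep visits all full contents in lexicographic order. By guessing and testing the memory symbols at each of them, it can run a finite automaton on the pair of arrays.

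**Counting.** Regard the array of $m_0$ as a counter with values $0,\dots,D$. A sweep of $\mathsf S$ checks whether it is $0$ or $D$. To increment or decrement it, havoc $m_1$, check by a sweep that $m_1=m_0\pm1$, havoc $m_0$, and check that $m_0=m_1$.

We can also check that the counter equals $|w|$. First check that $\mathsf I$ is empty. Then sweep $\mathsf S$ and $\mathsf I$ in lockstep, comparing each bit of $m_0$ with the corresponding bit of $|w|$ by a bit test. No memory agent or agent of $\mathsf B$ is havocked during this check. By Lemma 7(2), the operations on $\mathsf S$ therefore preserve the content of $\mathsf I$.

**Pushing and popping on $\mathsf B$.** We maintain the invariant that the counter equals $|w|$. To push or pop $y$, increment or decrement the counter, havoc $y_{\mathsf B}$, and check the invariant. Lemma 7(3) again shows that the operation is exact. The counter also tells whether $\mathsf B$ is empty or full, so $\mathsf B$ can be swept.

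The main program first checks that $\mathsf S$ is empty, that the counter is zero, and that the counter equals $|w|$. It then sweeps $\mathsf B$ to check that $\mu_0$ holds the initial ID, padded with blanks. It repeats the following any number of times:

1. Havoc $\mu_1$ and check that it holds the successor of the ID in $\mu_0$.
2. Havoc $\mu_0$ and check that the two arrays are equal.

Finally it checks that the ID in $\mu_0$ is accepting. Each of these checks on the arrays is performed by a finite automaton of size at most linear in the machine's input. The routines are nested to constant depth, so we have proved the following.

**Lemma 8.** *Suppose that the machine's computation on a given input fits in IDs of length $2^D$. Then the program has a successful run iff the machine accepts, and every successful run is at least as long as the computation. The control graph can be constructed in time polynomial in $h$ and the input length.*

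### 5.4 DFA, NFA, and AFA Goals

Fix machines for languages that are complete for EXPSPACE, 2EXPSPACE, and 3EXPSPACE. Their IDs have length at most $2^p$, $2^{2^p}$, and $2^{2^{2^p}}$, where $p\ge 2$ is polynomial in the input length. Choose, respectively,
$$h=\lceil\log_2\log_2(p+1)\rceil,\qquad h=\lceil\log_2(p+1)\rceil,\qquad h=p+1.$$
In each case $2^D$ is large enough. By Lemma 6, the tests are DFAs, NFAs, and AFAs of polynomial size, respectively.

Lemmas 5 and 8 now give polynomial-time reductions to attainability with at most $k_0$ agents, for a constant $k_0$. We can pad to any larger number with agents that have one action, always win, and belong to $W$. Together with Theorem 2, this yields:

**Theorem 3.** *There is a constant $k_0$ such that, for every fixed number $k\ge k_0$ of agents, attainability is EXPSPACE-complete for DFA goals, 2EXPSPACE-complete for NFA goals, and 3EXPSPACE-complete for AFA goals.*

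When $k$ is part of the input, the initial profile can take over the work of nondeterminism. We use a chain of bounded-channel machines, as Rajasekaran and Vardi (2022) do for verification.

**Theorem 4.** *If the number of agents is part of the input and bounded-channel goals and machines are allowed, then attainability is 2EXPSPACE-complete for DFA goals and for NFA goals, and 3EXPSPACE-complete for AFA goals.*

*Proof.* Only hardness for DFA goals remains. Take the reduction for NFA goals. By Lemma 6(2), the goal of each tester is a union of polynomially many DFAs $C_1,\dots,C_n$ of polynomial size.

For each tester, add agents $f_1,\dots,f_n$ that always win, and put them in $W$. The initial machine of $f_l$ runs $C_l$ on the actions of the original agents. It outputs 0 until $C_l$ accepts or, if $l>1$, agent $f_{l-1}$ plays 1. From then on it outputs 1. Replace the tester's goal by the two-state DFA saying that $f_n$ eventually plays 1. Every goal and machine reads at most $k_0+1$ channels, so the instance has polynomial size.

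The new agents never move. Their actions are therefore a fixed function of the history of the original agents, and each tester wins on the same original traces as before. Substituting this function into the strategies turns moves of the new game into moves of the old one. Conversely, any move of the old game can be made in the new game by a strategy that ignores the new agents. Improvement paths and equilibria thus correspond. ∎

## 6 Concluding Remarks

For each of the three goal representations, deciding whether agents can reach a $W$-NE is strictly harder than verifying one or deciding whether one exists. The separations are unconditional, by the space hierarchy theorem. In our hard instances the $W$-NEs are easy to describe, as they are recognized from the first two letters of the primary trace. All the difficulty lies in the histories that the final profile does not play.

Several questions remain. We have not optimized $k_0$, and for a small number of agents, such as two, we prove only upper bounds. Our regularity theorem concerns finite schedules, so it does not decide whether every improvement path from a given profile terminates. Finally, it relies on an agent's freedom to rewrite its whole strategy. Under the lazy improvement of Le Roux and Pauly (2016), an agent changes its strategy only along the new primary trace. We do not know whether attainability remains decidable under that restriction.
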